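# Coherence and Scale Fragility in Second-Order Consensus with Random Weight Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order consensus with fixed gains is stable on every connected undirected graph, but can be unstable on large directed ones. We study nominally undirected networks of bounded degree in which the two directions of each edge carry independent, time-invariant random weights with mean one and standard deviation $\varepsilon$. For gamma-distributed weights on an arbitrary connected graph with $N$ nodes, we prove that consensus fails with probability at most $C\varepsilon\sqrt{V\log N}$. Here $V$ is, up to a constant, the largest nodal variance of the *nominal* network under white noise. A standard performance measure, network coherence, thus certifies robust stability. We then determine the order of the critical network size on $d$-dimensional periodic lattices. For a class of laws that includes the gamma and uniform laws, it is $\varepsilon^{-2/3}$, $\varepsilon^{-2}$ and $\varepsilon^{-6}$ for $d=1,2,3$. For gamma weights and $d\ge4$, it is $\exp(\Theta(\varepsilon^{-2}))$. Finally, for gamma weights with fixed $\varepsilon$, the failure probability tends to one as $N\to\infty$ when $d\ge2$, but to zero when $d=1$. Rings are the first lattices to lose stability, and the only ones to regain it in the limit.

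## 1. Introduction

Large consensus networks are known to scale poorly in two ways. The first concerns performance. Bamieh et al. (2012) showed that double integrators with localized relative feedback lack *coherence*: under white noise, the variance per agent grows without bound on lattices of dimension at most four. The second concerns stability. Tegling, Bamieh and Sandberg (2022) showed that consensus algorithms with fixed gains can become unstable at a finite network size, and called this a *scale fragility*.

For second-order consensus, the fragility requires complex Laplacian eigenvalues near the origin. The established examples are rings (Cantos et al., 2016; Stüdli et al., 2017) and lattices (Tegling et al., 2022) in which all agents favor the same direction. A designer can avoid such a bias, but cannot make the two ends of an edge apply exactly the same weight. Tegling et al. point out that a small change of weights can destabilize an undirected ring, and they leave the behavior of general directed families open. Serial consensus (Hansson and Tegling, 2023) avoids the issue by using information from two hops away. For the standard algorithm, the question remains: *how large can a network grow before independent weight errors destabilize it?*

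Generic perturbation bounds are of little use here. An eigenvalue $\lambda$ must stay within a distance of order $|\lambda|^{3/2}$ of the real axis, while the perturbation may be much larger than $|\lambda|$ itself.

This paper ties the answer to coherence. For gamma-distributed weights, we bound the failure probability on any connected bounded-degree graph by $C\varepsilon\sqrt{V\log N}$ (Theorem 3.1). On periodic lattices we prove matching upper and lower bounds on the critical network size (Theorem 4.1). For $d\le3$, the transition occurs when $\varepsilon^2V$ is of order one. We also prove that very long rings are stable again (Theorem 5.1). For gamma weights and small $\varepsilon$, the results are as follows.

| Dimension | Order of $V$ | Critical size | Failure probability as $N\to\infty$ |
|---|---|---|---|
| $1$ | $N^3$ | $\Theta(\varepsilon^{-2/3})$ | $\to0$ |
| $2$ | $N$ | $\Theta(\varepsilon^{-2})$ | $\to1$ |
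| $3$ | $N^{1/3}$ | $\Theta(\varepsilon^{-6})$ | $\to1$ |
| $4$ | $\log N$ | $\exp(\Theta(\varepsilon^{-2}))$ | $\to1$ |
| $\ge5$ | $1$ | $\exp(\Theta(\varepsilon^{-2}))$ | $\to1$ |

Our errors are constant in time. This separates the problem from mean-square stability under multiplicative noise, where dimension-dependent transitions are known (Allegra et al., 2016). The closest spectral work is in physics. Chalker and Wang (1997) used a self-consistent approximation to predict the eigenvalue density of diffusion in a random flow. Stability, however, depends on every individual eigenvalue of a finite network. Meibohm and Klapp (2026) study slow modes in random force fields through a Gaussian perturbation matrix. A matrix of this kind appears in Section 4.2, where it has to be justified as the network grows. Hurowitz and Cohen (2016) argued that disorder keeps the low spectrum of a weakly biased ring real, and Section 5 builds on their electrostatic picture.

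Our main tool is a deterministic bound on $\operatorname{Im}\lambda$ by the antisymmetric part of a compressed resolvent. That part has mean zero, on general graphs because of Sabot's (2011) time-reversal lemma. We bound its fluctuations by a sensitivity estimate, in the spirit of Gloria and Otto (2011), and by matrix concentration, which Black et al. (2025) applied to the Anderson model.

Section 2 introduces the model. Section 3 treats general graphs, Section 4 lattices, and Section 5 long rings. Section 6 discusses implications and limitations.

## 2. Problem setup

### 2.1 Network model and definitions

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ nodes and degrees at most $q$. Its unit-weight Laplacian is $L_0$, with pseudoinverse $L_0^+$ and algebraic connectivity $\lambda_2^0\ge N^{-2}$. Each edge gives two arcs, and arc $(i,j)$ has a weight $w_{ij}>0$. The implemented Laplacian is $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$, and the closed loop is

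$$\ddot x=-a_0Lx-a_1L\dot x, \tag{1}$$

with fixed gains $a_0,a_1>0$. Define

$$R=\max_i\,[L_0^+]_{ii},\qquad V=\max_i\,[(L_0^+)^2]_{ii}.$$

If $L=L_0$ and independent unit white noises drive the agents, the largest stationary variance of an agent's deviation from the average is $V/(2a_0a_1)$. Thus $V$ is the worst-node version of the coherence measure of Bamieh et al. (2012). We have $1/(4q)\le R\le N$ and $R^2\le V\le N^3$.

The *lattice* is the nearest-neighbor graph on $\mathbb Z_M^d$, with $M\ge3$ and $N=M^d$. There, $R$ is of order $M$, $\log M$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively.

### 2.2 Conditions for consensus

Put $\gamma=a_1/\sqrt{a_0}$. System (1) achieves consensus if and only if every nonzero eigenvalue of $L$ satisfies

$$(\operatorname{Im}\lambda)^2<\gamma^2|\lambda|^2\operatorname{Re}\lambda \tag{2}$$

(Tegling et al., 2022, proof of Theorem 4.1). We then call the network *stable*. All nonzero eigenvalues have positive real part, so real ones satisfy (2).

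We write $\mathsf P_{\rm f}$ for the probability that the network is not stable. For lattices of a given dimension, the *critical size* $\bar N$ is the smallest $N$ with $\mathsf P_{\rm f}\ge1/2$.

### 2.3 Underlying assumptions

**Assumption 1 (Independent errors).** The weights are $w_{ij}=h(g_{ij})$, where the $g_{ij}$ are independent standard normal variables. The function $h>0$ is $C^1$, and for some $0<\varepsilon\le1$,

$$|(\sqrt h)'|\le\varepsilon,\qquad \mathbb Ew_{ij}=1,\qquad \operatorname{Var}w_{ij}=\varepsilon^2 .$$

The uniform law qualifies when $\varepsilon\le1/4$. So do *gamma weights*, with shape and rate $\varepsilon^{-2}$. Indeed, the negative log-density of $\sqrt w$ then has second derivative at least $2\varepsilon^{-2}$. The monotone map from a standard normal variable to $\sqrt w$ is therefore $\varepsilon$-Lipschitz (Caffarelli, 2000).

**Assumption 2 (No preferred direction).** Either the weights are gamma weights, or $\mathcal G$ is a lattice.

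Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $q$ and $\gamma$.

For a function $X(g)$, we write $\partial X$ for its derivative in the direction of an independent standard normal vector $g'$. Expectation over $g'$ is denoted by $\mathbb E'$. The Gaussian inequalities (G1)–(G4) are stated in the Appendix.

## 3. Stability of coherent networks

### 3.1 Main result

**Theorem 3.1.** *Under Assumptions 1–2,*
$$\mathsf P_{\rm f}\le C\varepsilon\sqrt{V\log N}.$$

The theorem follows from a bound on the whole spectrum. Let $P_t$ be the spectral projector of $L_0$ for the interval $[0,t]$.

**Proposition 3.2.** *Let Assumptions 1–2 hold. Suppose that, for some $p\in\{3,4\}$ and $A>0$,*

$$[P_t]_{ii}\le 1/N+At^{p/2}\quad\text{for all } i \text{ and all } t>0. \tag{3}$$

*Let $0<\delta\le1$ and $\varepsilon^2R\log(N/\delta)\le c$. Then, with probability at least $1-\delta$, every nonzero eigenvalue of $L$ satisfies $\lambda_2^0/2\le|\lambda|\le3q$ and*

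$$(\operatorname{Im}\lambda)^2\le C\delta^{-2}\varepsilon^2A|\lambda|^{1+p/2}\log\big(2+NA|\lambda|^{p/2}\big). \tag{4}$$

*Proof of Theorem 3.1.* Since $P_t-P_0\preceq t^2(L_0^+)^2$, condition (3) holds with $p=4$ and $A=V$. Take $\delta=K\varepsilon\sqrt{V\log N}$ with a large constant $K$. We may assume $\delta\le1$. The hypothesis on $R$ then holds because $R\le4qV$.

Now (4) gives $(\operatorname{Im}\lambda)^2\le CK^{-2}|\lambda|^3$. For large $K$, this implies first $\operatorname{Re}\lambda\ge|\lambda|/2$ and then (2). ∎

The next three subsections prove the proposition. They do not use the condition $\operatorname{Var}w_{ij}=\varepsilon^2$ in the lattice case.

### 3.2 The left null vector

Let $m>0$ satisfy $m^TL=0$ and $\sum_i\log m_i=0$, and put $D=\operatorname{diag}(m)$. The *reversed Laplacian* $\check L=D^{-1}L^TD$ has weights $\check w_{ij}=m_jw_{ji}/m_i$ and the same left null vector. Set

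$$\Phi=\max\{\|\log m\|_\infty,\ \|\log w\|_\infty,\ \|\log\check w\|_\infty\}.$$

Since $DL$ has zero row and column sums,

$$\operatorname{Re}u^*DLu=\tfrac12\sum_{(i,j)}m_iw_{ij}|u_i-u_j|^2\ \in\ [e^{-2\Phi},e^{2\Phi}]\cdot u^*L_0u. \tag{5}$$

We use the following result of Sabot (2011); see also Sabot and Tournier (2017, Lemma 3). Suppose that a transition matrix on a finite strongly connected graph has independent Dirichlet rows, and that the incoming and outgoing parameters have equal sums at each node. Then its time reversal has independent Dirichlet rows with the reversed parameters.

For gamma weights, put $d_i=\sum_jw_{ij}$. The matrix $(w_{ij}/d_i)$ is of this kind and is independent of $(d_i)$. Its time reversal is $(\check w_{ij}/d_i)$. Hence

$$\check w\ \text{ has the same law as }\ w\qquad\text{(gamma weights).} \tag{6}$$

**Lemma 3.3.** *Let Assumptions 1–2 hold.*

*(a) On $\{\Phi\le1\}$, the vector $y=\partial\log m$ satisfies $\mathbb E'yy^T\preceq C\varepsilon^2L_0^+$. Consequently, $\min(\Phi,1)$ is $C\varepsilon\sqrt R$-Lipschitz in $g$.*

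*(b) For $0<\tau\le1/2$, we have $\mathbb P(\Phi\ge\tau)\le CN^2\exp\big(-c\tau^2/(\varepsilon^2R)\big)$.*

*Proof.* (a) Differentiating $m^TL=0$ and multiplying by $y$ gives
$$y^TDLy=-\sum_{(i,j)} m_i\,\partial w_{ij}\,(y_i-y_j).$$
By (5) and Cauchy–Schwarz, $\|L_0^{1/2}y\|\le C\varepsilon\|g'\|$. The covariance bound follows because $y$ is linear in $g'$ and orthogonal to $\mathbf 1$. Each logarithm in the definition of $\Phi$ therefore has gradient at most $C\varepsilon\sqrt R$ on $\{\Phi\le1\}$.

(b) Applying (G1) and (G2) to $\sqrt{w_{ij}}$ gives $\mathbb P(|\log w_{ij}|\ge\tau/3)\le Ce^{-c\tau^2/\varepsilon^2}$. Since $\Phi\le\|\log w\|_\infty+2\|\log m\|_\infty$, it remains to treat $m$.

*Gamma weights.* We combine reversal with flows, following Sabot (2013). Let $\theta$ be the unit electrical current from node $k$ to node $l$, with each edge oriented along the current. Then $0\le\theta_{ij}\le1$, $\sum\theta_{ij}^2\le4R$, and
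$$\log m_k-\log m_l=\sum\theta_{ij}\log\check w_{ji}-\sum\theta_{ij}\log w_{ij}.$$
By (6), the two sums have the same law. The cumulant generating function of $\log w_{ij}$ has second derivative $(\log\Gamma)''(\varepsilon^{-2}+s)\le C\varepsilon^2$ for $|s|\le\varepsilon^{-2}/2$. By Chernoff's bound, each sum deviates from the common mean by $\tau/6$ or more with probability at most $2e^{-c\tau^2/(\varepsilon^2R)}$. Now take a union bound over $k,l$.

*Lattices.* Put $\Psi=\min(\Phi,1)$. The variables $\min(1,2-2\Psi)\log m_i$ are $C\varepsilon\sqrt R$-Lipschitz. They sum to zero and are identically distributed, so they have mean zero. By (G1),
$$\mathbb P(\tau\le\Phi\le1/2)\le CNe^{-c\tau^2/(\varepsilon^2R)}.$$

We may assume that $\varepsilon^2R\log N$ is small, since the claim is otherwise trivial. Then $\mathbb P(1/8\le\Psi\le1/2)<1/2$, whereas $\Psi$ is within $1/8$ of its mean with probability above $1/2$. Thus $\mathbb E\Psi\ne1/4$.

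The same holds for each function
$$h_\vartheta=1-\vartheta+\vartheta h,\qquad 0\le\vartheta\le1, \tag{7}$$
since it has mean one and $|(\sqrt{h_\vartheta})'|\le\varepsilon$. The mean $\mathbb E\Psi$ is continuous in $\vartheta$ and vanishes at $\vartheta=0$. Hence $\mathbb E\Psi<1/4$, and (G1) gives $\mathbb P(\Phi>1/2)\le 2e^{-c/(\varepsilon^2R)}$. ∎

### 3.3 Reduction to the slow modes

Assume (3), fix $t\ge\lambda_2^0$, and put $P=P_t$ and $\nu=2At^{p/2}$. Summing (3) over $i$ gives $NAt^{p/2}\ge1$. Hence $P_{ii}\le\nu$ and $\operatorname{rank}P\le N\nu$.

Let $\Phi\le\eta:=1/100$ and $|z|\le t/4$, and define
$$B=D(L-z)+tP.$$
Since $L_0+tP\succeq tI$, equation (5) gives

$$\operatorname{Re}u^*Bu\ge\tfrac13u^*(L_0+t)u. \tag{8}$$

We can therefore define
$$U=tB^{-1}P,\qquad \check U=tB^{-T}P,\qquad T=PU,\qquad Y=P-T.$$
These matrices are analytic in $z$, and

$$D(L-z)U=tY. \tag{9}$$

Replacing $w$ by $\check w$ turns $B,U,T$ into $B^T,\check U,T^T$. We write $\|X\|_{\rm r}$ for the largest Euclidean norm of a row of $X$.

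**Lemma 3.4.** *In this setting the following hold.*

*(a) We have*
$$\|(L_0+t)^{1/2}U\|\le3\sqrt t,\quad \|LU\|\le Ct,\quad \|U\|_{\rm r}\le C\sqrt\nu,\quad \|LU\|_{\rm r}\le Ct\sqrt\nu,$$
*and likewise for $\check L,\check U$.*

*(b) The number $z$ is an eigenvalue of $L$ if and only if $Y$ is singular on the range of $P$. If this is the case and $|z|\le t/100$, then*
$$|\operatorname{Im}z|\le t\,\|T-T^T\|.$$

*(c) The Gaussian matrix $\partial T$ has variance parameter, in the sense of (G4), at most $C\varepsilon^2\nu/t$.*

*Proof.* (a) The first two bounds follow from (8) and (9). In particular, $\|U\|\le3$, $\|Y\|\le4$ and $\|Y\|_{\rm r}\le4\sqrt\nu$.

Next we show $\|e^{-L/t}\|_{\rm r}\le C\sqrt\nu$ by Nash's argument. Row $i$ of $e^{-sL}$ is the probability vector $D\rho(s)$, where $\rho(s)=e^{-s\check L}D^{-1}e_i$. Put $\phi=\rho^TD\rho$. For any $r\ge t$, (5) and (3) give
$$\phi'\le-\rho^TL_0\rho\le-r\big(\|\rho\|^2-\|P_r\rho\|^2\big)\le-r\big(\phi/2-4Ar^{p/2}\big).$$
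As long as $r(s):=(\phi(s)/16A)^{2/p}\ge t$, this yields $r'\le-r^2/(2p)$. Hence $r(1/t)\le2pt$, which means $\phi(1/t)\le C\nu$.

Now $U=e^{-L/t}U+\int_0^{1/t}e^{-sL}LU\,ds$, and $e^{-sL}$ is a stochastic matrix. Together with (9), this gives
$$\|U\|_{\rm r}\le C\sqrt\nu+t^{-1}\|LU\|_{\rm r},\qquad \|LU\|_{\rm r}\le\tfrac t4\|U\|_{\rm r}+Ct\sqrt\nu.$$
The last two bounds follow.

(b) Let $Lu=zu$ with $\|u\|=1$, and put $f=Pu$. Then $Bu=tf$, so $u=Uf$, $f\ne0$ and $Tf=f$. The converse follows from (9).

Put $v=\check Uf$. Then $\|v\|\le3$, $Pv=T^Tf$ and $(L^T-z)Dv=t(T-T^T)f$. Multiplying by $u^*$ gives

$$(\bar z-z)\,u^*Dv=t\,u^*(T-T^T)f. \tag{10}$$

By (5), $t\|u-f\|^2\le u^*L_0u\le e^{3\eta}|z|$, so $\|u-f\|\le0.102$. Write $\Delta=\|T-T^T\|$. The decomposition
$$u^*Dv=f^*T^Tf+(u-f)^*v+u^*(D-I)v$$
shows that $|u^*Dv|\ge0.65-\Delta$. If $\Delta\le0.15$, the claim follows from (10). Otherwise it follows from $|z|\le t/100$.

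(c) Differentiating and using (9), we obtain

$$-\partial T=\underbrace{t^{-1}\check U^TD\,\partial L\,U}_{X_1}+\underbrace{\check U^T\operatorname{diag}(y)\,Y}_{X_2}. \tag{11}$$

It suffices to bound the two terms separately.

*The term $X_1$.* With $U_i$ denoting row $i$,
$$X_1=t^{-1}\sum_{(i,j)}\partial w_{ij}\,m_i\,\check U_i^T(U_i-U_j).$$
The $\partial w_{ij}$ are independent, with variances at most $C\varepsilon^2$. For a unit vector $f$, part (a) gives
$$\mathbb E'\|X_1f\|^2\le C\varepsilon^2t^{-2}\nu\,\|L_0^{1/2}Uf\|^2\le C\varepsilon^2\nu/t.$$

For the other side, put $v=\check Uf$, $\alpha_i=\|U_i\|^2$ and $\beta_i=|v_i|^2$. Then $\mathbb E'\|f^TX_1\|^2\le C\varepsilon^2t^{-2}S$, where
$$S=\sum_im_i\beta_i\sum_jw_{ij}\|U_i-U_j\|^2.$$
We use the identity

$$\sum_jw_{ij}\|U_i-U_j\|^2=2\operatorname{Re}\langle U_i,(LU)_i\rangle-(L\alpha)_i. \tag{12}$$

Since $\beta^TDL\alpha=\alpha^TD\check L\beta$, it gives $S\le Ct\nu+C\nu\|D\check L\beta\|_1$. Applying (12) to $\check L$ and $v$, and then (5), we get
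$$\|D\check L\beta\|_1\le C\|v\|\,\|\check Lv\|\le Ct.$$
Thus $S\le Ct\nu$, as required.

*The term $X_2$.* Let $\Sigma=\mathbb E'yy^T$, and let $\circ$ denote the entrywise product. Then
$$\mathbb E'X_2^*X_2=Y^*\big(\Sigma\circ(\overline{\check U}\check U^T)\big)Y,\qquad \mathbb E'X_2X_2^*=\check U^T\big(\Sigma\circ(YY^*)\big)\overline{\check U}.$$
By Lemma 3.3(a) and the Schur product theorem, it suffices to bound $\|L_0^+\circ K\|$ for $K\succeq0$ with $\|K\|\le C$ and $K_{ii}\le C\nu$.

Positive semidefinite matrices satisfy $\|X\circ K\|\le\|K\|\max_iX_{ii}$. Splitting $L_0^+$ with $P$, we obtain
$$\|L_0^+\circ K\|\le C\max_i[L_0^+P]_{ii}+C\nu\,\|L_0^+(I-P)\|\le C\nu/t.$$
The last step uses $[L_0^+P]_{ii}\le3At^{p/2-1}$, which follows from (3) by integration by parts. ∎

### 3.4 Proof of Proposition 3.2

Let $\chi$ be the piecewise linear function of $\Phi$ that equals $1$ for $\Phi\le\eta/2$ and $0$ for $\Phi\ge\eta$. Products with $\chi$ are set to zero where $\Phi>\eta$. By Lemma 3.3(b), if $c$ is small, then

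$$\mathbb P(\Phi\ge\eta/2)\le\delta/(2N). \tag{13}$$

Consider the scales $t_k=2^k\lambda_2^0\le600q$, $k\ge0$, with the corresponding $\nu_k$ and $T_k$. Note that $N\nu_k\ge2^{k+1}$. Put
$$\sigma_k^2=\frac{\varepsilon^2\nu_k\log(N\nu_k)}{t_k},\qquad X_k(\zeta)=\frac{\chi}{\sigma_k}\big(T_k-T_k^T\big)\Big|_{z=t_k\zeta},\qquad |\zeta|\le\tfrac14 .$$

Each $X_k(\zeta)$ has mean zero. For gamma weights this follows from (6), since reversal preserves $\chi$ and transposes $T_k$. On a lattice, $\mathbb E[\chi T_k]$ is invariant under graph automorphisms, and the automorphism $x\mapsto i+j-x$ exchanges $i$ and $j$.

Fix $\zeta$ and condition on a value of $g$ with $\Phi\le\eta$. By Lemma 3.4(c) and (G4), the event $\|\partial T_k\|>Cs\sigma_k$ has probability at most $2(N\nu_k)^{1-s^2}$. Summing over $k$ and integrating over $s\ge2$ gives
$$\mathbb E'\max_k\|\partial T_k\|/\sigma_k\le C.$$

The derivative of the cutoff contributes at most
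$$C\varepsilon\sqrt R\ \mathbb P(\Phi\ge\eta/2)\big/\min_k\sigma_k$$
to $\mathbb E\mathbb E'\max_k\|\partial X_k\|$. This is bounded by (13), since $\sigma_k\ge c\varepsilon/\sqrt N$ and $R\le N$. Hence (G3) gives $\mathbb E\max_k\|X_k(\zeta)\|\le C$. Cauchy's formula on $|\zeta|=1/4$ then yields
$$\mathbb E\max_k\sup_{|\zeta|\le1/8}\|X_k(\zeta)\|\le C.$$

By Markov's inequality and (13), with probability at least $1-\delta$ we have $\chi=1$ and
$$\|T_k-T_k^T\|\le C\sigma_k/\delta\quad\text{for all } k \text{ and all } |z|\le t_k/8.$$

On this event, let $Lu=\lambda u$ with $\lambda\ne0$. Then $m^Tu=0$, so (5) gives $\operatorname{Re}\lambda\ge e^{-3\eta}\lambda_2^0$. Gershgorin's theorem gives $|\lambda|\le3q$. Choose $k$ with $100|\lambda|\le t_k<200|\lambda|$. Lemma 3.4(b) gives $|\operatorname{Im}\lambda|\le Ct_k\sigma_k/\delta$, which is (4). ∎

### 3.5 Consequences for classes of graphs

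With gamma weights, every bounded-degree family with bounded $V$ is stable with high probability when $\log N\ll\varepsilon^{-2}$.

At the other extreme, $V\le N^3$ shows that *every* connected bounded-degree network is stable with high probability when $N^3\log N\ll\varepsilon^{-2}$. By the next section, rings are the most fragile topology up to this logarithm.

## 4. Scale fragility in lattices

### 4.1 Main result

**Theorem 4.1.** *Let $\mathcal G$ be the lattice $\mathbb Z_M^d$, and let Assumption 1 hold.*

*(a) If $d\le3$, then $\mathsf P_{\rm f}\le C\varepsilon M^{2-d/2}$. If $d\ge4$, then $\mathsf P_{\rm f}\le C\varepsilon\sqrt{\log N}$.*

*(b) If $d\le3$, then $\mathsf P_{\rm f}\to1$ along any sequence of sizes and weight laws with $\varepsilon M^{2-d/2}\to\infty$ and $\varepsilon^2R\log N\to0$.*

*(c) If $d\ge2$ and the weights are gamma weights, then for each $\theta>0$ there is $C_\theta$, independent of $\varepsilon$, such that $\mathsf P_{\rm f}\ge1-\theta$ whenever $\log N\ge C_\theta\varepsilon^{-2}$.*

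*Consequently, as $\varepsilon\to0$,*
$$\bar N=\Theta\big(\varepsilon^{-2d/(4-d)}\big)\quad(d\le3),\qquad \log\bar N=\Theta(\varepsilon^{-2})\quad(d\ge4,\ \text{gamma weights}).$$

For the upper bound on $\bar N$ when $d\le3$, apply (b) to sequences along which $\varepsilon M^{2-d/2}$ diverges arbitrarily slowly. The other bounds on $\bar N$ are immediate from (a) and (c).

*Proof of (a).* Counting Fourier modes gives $[P_t]_{ii}-1/N\le\min(1,Ct^{d/2})$, and the left side vanishes for $t<16/M^2$.

For $d\le3$, condition (3) thus holds with $p=3$ and $A=CM^{3-d}$. Writing $s=M|\lambda|^{1/2}\ge c$, we get from (4)
$$\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^3}\le C\delta^{-2}\varepsilon^2M^{4-d}\,\frac{\log(2+Cs^3)}{s}\le C\delta^{-2}\varepsilon^2M^{4-d}.$$
Moreover, $R\log N\le CM^{4-d}$. For $d\ge4$, condition (3) holds with $p=4$ and $A=C$, and $R\le C$. In both cases, conclude as in the proof of Theorem 3.1. ∎

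### 4.2 Instability through the slow modes

*Proof of (b).* Along the sequence, $\varepsilon\to0$ and $M\to\infty$. Fix an integer $J\ge1$, on which constants may now depend. Put
$$t=(2\pi2^{J+1}/M)^2,\qquad \kappa=\varepsilon M^{1-d/2}.$$
For large $M$, the range of $P$ is spanned by the Fourier modes $f_k(x)=N^{-1/2}e^{2\pi\mathbf jk\cdot x/M}$ with $|k|\le2^{J+1}$. Here $\mathbf j$ is the imaginary unit. Let $\omega_k$ be the eigenvalue of $L_0$ at $f_k$.

With $A$ as in part (a), we have $\nu\le C/N$ and $\varepsilon^2\nu/t\le C\kappa^2\le C\varepsilon^2R\to0$. By Lemma 3.3(b), $\Phi\to0$ in probability, and $\mathbb P(\Phi\ge\eta/2)$ decays faster than any power of $N$. Since $\kappa\ge1/N$ eventually, all terms arising from $\partial\chi$ or $1-\chi$ below are negligible.

*Step 1: the response to a slow mode is nearly nominal.* Let $z\in[-t/4,t/4]$, and let $f=f_k$ be in the range of $P$. Put $b=(\omega_k-z+t)/t$ and $\|u\|_*^2=u^*(I+L_0/t)u$. We claim that

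$$\|Uf-f/b\|_*\to0,\qquad\|\check Uf-f/b\|_*\to0 \tag{14}$$

in probability, at a rate independent of $z$.

For $u=Uf$ we have $\partial u=-B^{-1}(D\,\partial L\,u+t\operatorname{diag}(y)Yf)$. By (8),
$$\|B^{-1}\psi\|_*^2\le9t^{-1}\psi^*(L_0+t)^{-1}\psi.$$
Given $g$, the entries of $D\,\partial L\,u$ are independent and centered, with total variance at most $C\varepsilon^2t$. Also $[(L_0+t)^{-1}]_{ii}\le2R$ and $\mathbb E'y_i^2\le C\varepsilon^2R$. Therefore $\mathbb E'\|\partial u\|_*^2\le C\varepsilon^2R$.

Lattice symmetry gives $\mathbb E[\chi u]=sf$ with $s$ real, and (G2) gives $\mathbb E\|\chi u-sf\|_*^2\to0$. To identify $s$, put $B_0=L_0-z+tP$. By (5),

$$\operatorname{Re}u^*f=t^{-1}\operatorname{Re}u^*Bu=t^{-1}u^*B_0u+O(\Phi). \tag{15}$$

Hence $s-bs^2\to0$. This holds uniformly along the homotopy (7), on which $s$ is continuous and starts at $1/b$. So $s-1/b\to0$, which proves the first claim.

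For $v=\check Uf$, we have $v^*f=f^*Tf$, and (15) holds for $v$ as well. Thus
$$t^{-1}(v-f/b)^*B_0(v-f/b)=1/b-\operatorname{Re}v^*f+O(\Phi)\to0,$$
which proves the second claim.

*Step 2: the mean of $Y$.* On the range of $P$, the matrix $\bar Y(z)=\mathbb E[\chi Y(z)]$ is diagonal in the Fourier basis. Its entries are real for real $z$, and are invariant under signed permutations of the coordinates of $k$. By (14) and Vitali's theorem, they equal
$$\frac{\omega_k-z}{\omega_k-z+t}+o(1)$$
uniformly for $|z|\le t/8$. Lemma 3.4(c), (G2) and Cauchy's formula give

$$\sup_{|z|\le t/8}\|\chi Y(z)-\bar Y(z)\|=O_{\mathbb P}(\kappa). \tag{16}$$

For $0\le l<J$, consider the shell $S_l=\{k:|k|^2=4^l\}$. A sum of at most three squares is divisible by four only if all of them are even. Hence $S_l=\{\pm2^le_1,\dots,\pm2^le_d\}$.

The entries of $\bar Y$ on $S_l$ therefore coincide. They have a simple real zero $z_l\sim(2\pi2^l/M)^2$, at which the slope is $-(1+o(1))/t$. The other diagonal entries are bounded away from zero near $z_l$.

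*Step 3: the fluctuation on a shell.* Take $z=z_l$ and Fourier modes $f,f'$ in $S_l$, so that $b\to1$. Put $v=\check Uf$ and $u=Uf'$. By (11),
$$f^*\partial Yf'=t^{-1}v^*D\,\partial L\,u+v^*\operatorname{diag}(y)Yf'.$$
We have $\|v\|_\infty^2\le C/N$, $\|L_0^+\|\le C/t$, and $|f_i'-f_j'|^2\le Ct/N$ on every arc. It follows that
$$\mathbb E'\big|f^*(\partial Y-t^{-1}\partial L)f'\big|^2\le C\kappa^2\big(\|u-f'\|_*^2+\|Dv-f\|^2+\|Yf'\|^2\big).$$
The bracket is bounded on $\{\Phi\le\eta\}$, and it tends to zero in probability by (14).

By (G2), the variable $\chi f^*(Y-t^{-1}(L-L_0))f'$ thus has variance $o(\kappa^2)$. Its mean is $o(\kappa)$, by the choice of $z_l$ and because $\mathbb EL=L_0$. Hence

$$f^*Y(z_l)f'=t^{-1}f^*(L-L_0)f'+o_{\mathbb P}(\kappa). \tag{17}$$

The variables $(w_{ij}-1)/\varepsilon$ have unit variance and bounded fourth moments. By the central limit theorem, the sums
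$$(2N\varepsilon^2)^{-1/2}\sum_x(w_{x,x+e_a}-w_{x,x-e_a})\,e^{2\pi\mathbf jk\cdot x/M}$$
converge jointly in law to standard normal variables $\xi_a(k)$. These are real for $k=0$ and complex otherwise, and they are independent except that $\xi(-k)=\overline{\xi(k)}$.

Now expand $1-e^{\pm2\pi\mathbf jk_a/M}$ to first order in (17). The $S_l$-blocks of $Y(z_l)/\kappa$ converge jointly in law to fixed positive multiples of the matrices
$$Z_l(e,e')=-\mathbf j\,e'\cdot\xi\big(2^l(e'-e)\big),\qquad e,e'\in\{\pm e_1,\dots,\pm e_d\}.$$

*Step 4: a non-real eigenvalue.* Different $Z_l$ involve disjoint sets of nonzero frequencies. Given $\xi(0)$, they are therefore independent and identically distributed. Their common diagonal is purely imaginary and almost surely nonzero. With positive conditional probability, the off-diagonal entries are small enough that $Z_l$ has a non-real eigenvalue. The probability $\theta_J$ that all of $Z_0,\dots,Z_{J-1}$ have real spectrum thus tends to zero as $J\to\infty$.

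Put $z=z_l+\kappa t\zeta$. By Step 2 and Cauchy's estimate applied to (16), the Schur complement of $Y(z)$ onto $S_l$, divided by $\kappa$, equals
$$\kappa^{-1}Y(z_l)\big|_{S_l}-\zeta I+o_{\mathbb P}(1),$$
uniformly for bounded $\zeta$.

Pass to an almost surely convergent coupling. By Hurwitz's theorem and Lemma 3.4(b), a non-real eigenvalue of $Z_l$ yields an eigenvalue $\lambda$ of $L$ with $|\lambda|\le t$ and with $|\operatorname{Im}\lambda|/(\kappa t)$ bounded away from zero. This eventually violates (2), since $\kappa/\sqrt t$ is a constant multiple of $\varepsilon M^{2-d/2}$. Hence $\liminf\mathsf P_{\rm f}\ge1-\theta_J$ for every $J$. ∎

### 4.3 Instability through rare defects

A very large lattice contains cycles that are almost isolated directed rings. Since $L$ is not normal, the rest of the network could mask their unstable eigenvalues. The next lemma shows that such masking is exceptional.

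Let $\mathcal U=\{z:(\operatorname{Im}z)^2>\gamma^2|z|^2\operatorname{Re}z\}$. This set is open and connected, and it contains the open left half plane. A stable network has no Laplacian eigenvalue in $\mathcal U$.

A directed ring of length $\ell$, with one weight $\alpha$ and all others $1$, has characteristic polynomial
$$p_\alpha(z)=(1-z)^{\ell-1}(\alpha-z)-\alpha.$$
As $\ell\to\infty$, we have $p_\alpha(\zeta/\ell)/\alpha\to e^{-\zeta}-1$. So there is a root $(2\pi\mathbf j+o(1))/\ell$, uniformly in $\alpha\in[1,2]$. Fix an even $\ell\ge4$ for which this root lies in $\mathcal U$ for all such $\alpha$. Note that two different $p_\alpha$ have no common root other than $0$.

Fix an integer $K\ge3$. An oriented $\ell$-cycle with one marked forward arc is a *$\rho$-defect of type $k\in\{1,\dots,K\}$* if:

- the marked weight is within $\rho$ of $1+k/K$;
- the other forward weights are within $\rho$ of $1$;
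- all remaining arcs leaving its nodes have weight at most $\rho$.

**Lemma 4.2.** *There is $\rho>0$, depending only on $K,q,\gamma$, with the following property. Suppose that $K$ networks contain a $\rho$-defect of types $1,\dots,K$, respectively, and differ only in its marked weight. Then at most two of them are stable.*

*Proof.* Suppose instead that, along a sequence $\rho\to0$, three are stable. We may assume that their marked weights $\alpha_1,\alpha_2,\alpha_3$ converge to distinct limits $\bar\alpha_1,\bar\alpha_2,\bar\alpha_3$. Write $L_1,L_2,L_3$ for their Laplacians and $(i,j)$ for the marked arc. The function
$$\varphi(z)=\frac{\det(L_2-z)}{\det(L_1-z)}=1+(\alpha_2-\alpha_1)(e_i-e_j)^T(L_1-z)^{-1}e_i$$
is holomorphic on $\mathcal U$. The determinant is affine in the marked weight, so $\varphi$ omits both $0$ and $(\alpha_3-\alpha_2)/(\alpha_3-\alpha_1)$. The latter has a finite nonzero limit. By Montel's theorem, these functions form a normal family.

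For $\operatorname{Re}z<0$, every Laplacian satisfies $\|(L-z)^{-1}\|_{\infty\to\infty}\le1/|\operatorname{Re}z|$. Replacing the rows of the cycle by those of the isolated ring changes $L_1$ by $O(\rho)$ in this norm. Hence $\varphi\to p_{\bar\alpha_2}/p_{\bar\alpha_1}$ on the left half plane.

By normality, this convergence holds on all of $\mathcal U$. By Hurwitz's theorem, the limit has no zero there, which contradicts the choice of $\ell$. ∎

*Proof of Theorem 4.1(c).* For $M\ge\ell$, the lattice contains $n\ge cN$ node-disjoint $\ell$-cycles. Orient and mark each of them. Independently, each is a $\rho$-defect of type $k$ with probability $\pi_k\ge e^{-C_K/\varepsilon^2}$. This is because the gamma density has a lower bound of that form on each compact subset of $(0,\infty)$.

Choose one cycle uniformly, and resample the weights leaving its nodes conditionally on type $k$. Relative to the original law, the new law has density $n_k/(n\pi_k)$, where $n_k$ is the binomial number of type-$k$ defects. The total variation distance is therefore at most $(n\pi_k)^{-1/2}$.

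The $K$ resampled networks can be coupled so that they differ only in the marked weight. Lemma 4.2 then gives
$$1-\mathsf P_{\rm f}\le2/K+\max_k\,(n\pi_k)^{-1/2}.$$
Take $K\ge4/\theta$, and then $C_\theta$ large. ∎

## 5. Retrieving stability in long rings

A ring has no short cycles, so it has no defects of the above kind. In fact, the errors that destabilize a ring of moderate size leave a very long ring stable.

**Theorem 5.1.** *Let the $2N$ arcs of a ring have independent weights with a common fixed law on $(0,\infty)$. Suppose that $\mathbb Ew^2<\infty$ and $0<\varsigma:=\operatorname{Var}\log w<\infty$. Then, for any $a_0,a_1>0$, we have $\mathsf P_{\rm f}\to0$ as $N\to\infty$.*

*Proof.* Constants may now depend on the law. List the weights cyclically as $b_{2i-1}=w_{i,i-1}$ and $b_{2i}=w_{i,i+1}$, and regard them as edge weights of a $2N$-cycle. Let $c_k$ be the sum of $\prod_{n\in I}b_n$ over all matchings $I$ of size $N-k$, and put $Q(s)=\sum_{k\ge0}c_ks^k$.

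For $k\ge1$, these matchings are exactly the rooted spanning forests of the ring with $k$ roots. The matrix-forest theorem thus gives $\det(s+L)=Q(s)-Q(0)$.

Let $H$ be the Hermitian adjacency matrix of the $2N$-cycle with entries $\sqrt{b_n}$, where one conjugate pair of entries is multiplied by $\pm\mathbf j$. The two full cycles cancel in the determinant, so $\det(s-H)=(-1)^NQ(-s^2)$. Hence $Q(s)=\prod_j(s+\mu_j)$ with $0<\mu_1\le\dots\le\mu_N$, and the eigenvalues of $L$ are the solutions of

$$\prod_j(1-z/\mu_j)=1. \tag{18}$$

*Step 1: only small eigenvalues matter.* A diagonal similarity turns the off-diagonal entries of $L$ into $-\sqrt{b_{2i}b_{2i+1}}\,e^{\pm\tau}$, where
$$\tau=\frac1{2N}\sum_n(-1)^n\log b_n=O_{\mathbb P}(N^{-1/2}).$$
Therefore $\max|\operatorname{Im}\lambda|\le2\sinh|\tau|\max_nb_n=o_{\mathbb P}(1)$. With probability tending to one, every nonzero eigenvalue $z$ that violates (2) then satisfies

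$$|z|=o(1),\qquad|\operatorname{Im}z|\ge c|z|^{3/2}. \tag{19}$$

*Step 2: eigenvalues with $|z|\ge e^{-\delta\sqrt N}$, for small fixed $\delta$.* Define
$$n(v)=\#\{j:\mu_j<e^{-v}\},\qquad F(u)=\log\frac{Q(e^{-u})}{Q(0)}=\int_{\mathbb R}\frac{n(v)\,dv}{1+e^{u-v}}.$$

We use Theorem 1.1 of Kotowski and Virág (2017). It concerns the adjacency operator on $\mathbb Z$ with i.i.d. edge weights whose logarithms have finite variance $\sigma^2$. Its expected spectral measure gives $(-s,s)$ the mass $(1+o(1))\sigma^2/\log^2s$ as $s\to0$.

Cutting an edge has rank two, so expected eigenvalue counts are additive in the length up to $O(1)$. Hence, as $v\to\infty$ and uniformly in $N$,
$$\mathbb E\,n(v)=(1+o(1))\,\varsigma N/v^2+O(1).$$
For a fixed ratio $u'/u>1$ and $u\to\infty$, it follows that
$$\mathbb E[F(u)-F(u')]=(1+o(1))\,\varsigma N(1/u-1/u')+O(u).$$
Each partial derivative of $F(u)$ with respect to $\log b_n$ lies in $[-1,1]$. By the Efron–Stein inequality, $\operatorname{Var}F(u)\le CN$.

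Take a large constant $u_0$. Apply Chebyshev's inequality to the increments of $F$ on the grid $u_k=1.001^ku_0\le20\delta\sqrt N$. Except with probability $C\sum_ku_k^2/N\le C\delta^2$, all of them are within one percent of $\varsigma N(1/u_k-1/u_{k+1})$. Since $F$ is nonnegative and decreasing, we then have, for $2u_0\le u\le\delta\sqrt N$,

$$F(u)\ge F(u)-F(10u)\ge0.8\,\frac{\varsigma N}u,\qquad F(0.9u)-F(u)\le0.125\,\frac{\varsigma N}u. \tag{20}$$

For small $z$ satisfying (19) and any $\mu>0$,
$$\frac{\mu+|z|}{|\mu-z|}\le\Big(\frac{\mu+|z|^{0.9}}{\mu+|z|}\Big)^6.$$
Indeed, if $\mu\le2|z|$, the left side is at most $C|z|^{-1/2}$ and the right side is at least $3^{-6}|z|^{-0.6}$. If $\mu>2|z|$, the left side is at most $(\mu+7|z|)/(\mu+|z|)$.

With $|z|=e^{-u}$, this inequality and (20) give
$$\sum_j\log|1-z/\mu_j|\ge F(u)-6\big(F(0.9u)-F(u)\big)>0.$$
So $z$ does not solve (18).

*Step 3: the remaining eigenvalues are real.* Put $u=\delta\sqrt N$. Each $\mu_j\le e^{-u}$ contributes at least $0.1u-\log2$ to $F(0.9u)-F(u)$. By (20), $\mu_K>e^{-u}$ for some $K$ that depends on $\delta$ but not on $N$.

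Suppose that

$$\mu_{k+1}\ge N^2\mu_k\quad\text{for }1\le k\le K. \tag{21}$$

Then the product in (18) has modulus greater than one on each circle $|z|=3\mu_k$, $k\le K$. By Rouché's theorem, that circle encloses exactly $k$ eigenvalues of $L$. By conjugation symmetry, they are all real.

*Step 4: (21) holds with probability tending to one.* Since $1\le c_k/\prod_{j>k}\mu_j\le N^k$,

$$\log(\mu_{k+1}/\mu_k)=2\log c_k-\log c_{k-1}-\log c_{k+1}+O(\log N). \tag{22}$$

For a matching $I$ of size $N-k$, write $2\cdot\mathbf 1_I(n)-1=(-1)^n\sigma_n$. The sign $\sigma_n$ changes exactly at the $2k$ uncovered vertices. Conversely, any cyclic sign pattern with at most $2k$ changes arises in this way after altering a bounded number of its entries.

The sum $c_k$ has polynomially many terms, and $\max_n|\log b_n|=o_{\mathbb P}(\sqrt N)$. Donsker's theorem therefore gives, jointly in $k\le K+1$,
$$\frac{2\log c_k-\sum_n\log b_n}{\sqrt{2\varsigma N}}\ \Longrightarrow\ G_k(W):=\max_\sigma\int_0^1\sigma\,dW.$$
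Here $W$ is a Brownian motion, and $\sigma$ ranges over the $\pm1$-valued step functions on the circle with at most $2k$ sign changes. The left side of (22) is nonnegative, so it suffices to show that
$$\Delta_k:=2G_k-G_{k-1}-G_{k+1}\ne0\quad\text{almost surely.}$$

Let $\sigma^{(k)}$ be a maximizer for $G_k$, and let $\psi$ be smooth with $\psi(0)=0$. The function $s\mapsto G_k(W+s\psi)$ is convex. Wherever it is differentiable, its derivative is $\int\sigma^{(k)}\psi'$. Moreover, the derivative of $s\mapsto\Delta_k(W+s\psi)$ vanishes at almost every zero of that function.

By the Cameron–Martin theorem, almost surely on $\{\Delta_k=0\}$,
$$\int\big(2\sigma^{(k)}-\sigma^{(k-1)}-\sigma^{(k+1)}\big)\psi'=0$$
for a countable dense set of $\psi'$. As the maximizers take the values $\pm1$, this forces $\sigma^{(k+1)}=\sigma^{(k)}$, and so $G_{k+1}=G_k$. But $W$ is monotone on no interval, so two more sign changes strictly increase the maximum. This proves (21).

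Altogether, $\limsup\mathsf P_{\rm f}\le C\delta^2$ for every small $\delta$. ∎

**Remark 1.** Take gamma weights with small $\varepsilon$. With high probability, a ring is stable for $N\ll\varepsilon^{-2/3}$, unstable for $\varepsilon^{-2/3}\ll N\ll\varepsilon^{-2}/\log(1/\varepsilon)$, and stable again at each sufficiently large $N$. Theorem 5.1 requires both directions to have the same law. It does not cover the unidirectional ring simulated by Tegling et al. (2022).

## 6. Discussion

### 6.1 Performance and stability

On the lattices of physical interest, $d\le3$, lack of coherence and scale fragility are governed by the same number. Stability is first lost when the nominal variance $V$ reaches the order $\varepsilon^{-2}$. Thus, even without disturbances, coherence determines how accurately the agents must be calibrated.

Theorem 3.1 carries the sufficient condition over to arbitrary topologies, for gamma weights. Its logarithm cannot be dropped, as lattices with $d\ge5$ show. Nor can there be a converse for all graphs, since a weighted bidirectional tree has a real Laplacian spectrum.

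### 6.2 Limitations

- On general graphs, the proof uses the gamma law through (6). We do not know whether Theorem 3.1 holds there for other laws.
- As in the standard algorithm, position and velocity feedback use the same weights.
- For $d=2,3$, we prove instability past the critical size within the range of Theorem 4.1(b), and for gamma weights at all sufficiently large sizes. The sizes between these two ranges are not covered.
- Theorem 5.1 does not estimate the size at which a ring recovers.

## Appendix A. Gaussian inequalities

Let $g$ be a standard normal vector and $X$ a Lipschitz function of $g$. The first two inequalities are classical. For (G3), see Pisier (1986), and for (G4), see Tropp (2012).

**(G1)** If $X$ is real and $\ell$-Lipschitz, then $\mathbb P(|X-\mathbb EX|\ge s)\le2e^{-s^2/(2\ell^2)}$.

**(G2)** If $X$ takes values in a finite-dimensional Hilbert space, then $\mathbb E\|X-\mathbb EX\|^2\le\mathbb E\mathbb E'\|\partial X\|^2$.

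**(G3)** If $X$ takes values in a finite-dimensional normed space, then $\mathbb E\|X-\mathbb EX\|\le\frac\pi2\mathbb E\mathbb E'\|\partial X\|$.

**(G4)** Let $Z=\sum_ng_nA_n$ with fixed complex $r\times r$ matrices $A_n$. Its *variance parameter* is $v=\max(\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|)$, and $\mathbb P(\|Z\|\ge s)\le2re^{-s^2/(2v)}$.

## References

Allegra, N., Bamieh, B., Mitra, P., Sire, C., 2016. Phase transitions in distributed control systems with multiplicative noise. arXiv:1610.00653.

Bamieh, B., Jovanović, M.R., Mitra, P., Patterson, S., 2012. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. IEEE Trans. Autom. Control 57, 2235–2249.

Black, A., Drogin, R., Hernández, F., 2025. Self-consistent equations and quantum diffusion for the Anderson model. Preprint.

Caffarelli, L.A., 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. Commun. Math. Phys. 214, 547–563.

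Cantos, C., Veerman, J., Hammond, D., 2016. Signal velocity in oscillator arrays. Eur. Phys. J. Spec. Top. 225, 1115–1126.

Chalker, J.T., Wang, Z.J., 1997. Diffusion in a random velocity field: Spectral properties of a non-Hermitian Fokker–Planck operator. Phys. Rev. Lett. 79, 1797.

Gloria, A., Otto, F., 2011. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. Ann. Probab. 39, 779–856.

Hansson, J., Tegling, E., 2023. A closed-loop design for scalable high-order consensus. IEEE Conf. on Decision and Control.

Hurowitz, D., Cohen, D., 2016. Percolation, sliding, localization and relaxation in topologically closed circuits. Sci. Rep. 6. arXiv:1512.00258.

Kotowski, M., Virág, B., 2017. Dyson's spike for random Schroedinger operators and Novikov–Shubin invariants of groups. Commun. Math. Phys. 352. arXiv:1602.06626.

Meibohm, J., Klapp, S.H.L., 2026. Relaxation speed in quenched-random force fields: Role of geometry and non-conservative forces. arXiv:2610.41991.

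Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 167–241.

Sabot, C., 2011. Random walks in random Dirichlet environment are transient in dimension $d\ge3$. Probab. Theory Relat. Fields 151, 297–317.

Sabot, C., 2013. Random Dirichlet environment viewed from the particle in dimension $d\ge3$. Ann. Probab. 41, 722–743.

Sabot, C., Tournier, L., 2017. Random walks in Dirichlet environment: an overview. Ann. Fac. Sci. Toulouse Math. 26. arXiv:1601.08219.

Stüdli, S., Seron, M.M., Middleton, R.H., 2017. Vehicular platoons in cyclic interconnections with constant inter-vehicle spacing. 20th IFAC World Congress, 2511–2516.

Tegling, E., Bamieh, B., Sandberg, H., 2022. Scale fragilities in localized consensus dynamics. arXiv:2203.11708.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434.
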